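\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round,authoryear]{natbib}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\D}{\Delta}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{A direct construction of the optimal shadow-score auction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{Vaccari2026} considers a seller who auctions one object and must motivate a third party to work before the winner is known. With regular independent private values and public execution parameters, the best effort-inducing mechanism ranks bidders by shadow scores. This paper gives a simpler proof of that theorem. I write down the multiplier as the first point at which an explicit function of one variable reaches the cost of effort. One chain of inequalities then shows that the associated auction is optimal. The proof uses no value function, supporting hyperplane, or strong duality. It also drops two hypotheses of the original result. The optimum is not assumed to be attained, and effort need only be feasible rather than strictly feasible.
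\end{abstract}

\tableofcontents

\section{Introduction}

A seller who awards a license or a concession often relies on someone else to make the award work. If this executor prepares before the auction and is paid for success, its willingness to prepare depends on who is likely to win. The seller may then wish to favor bidders under whom effort is easy to reward.

Theorem~1 of \citet{Vaccari2026} says how to do so when values are private, independent, and regular, and execution parameters are public. The seller adds a constant to each bidder's virtual value and sells to the highest nonnegative total, called the shadow score. The constants and the executor's bonuses are governed by one number, the multiplier on the effort constraint.

The substance of the theorem is that a suitable multiplier exists. The original proof obtains it indirectly. It assumes that an infinite-dimensional linear program has a solution, embeds the program in a family indexed by the required incentive, and shows that the value of this family is concave. Strict feasibility then gives a supporting slope. From the slope, the proof derives complementary slackness and shows that the assumed solution maximizes a Lagrangian, which reveals its form.

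This paper replaces those steps with a formula. Think of $\lambda$ as a price offered for incentives, and let $G(\lambda)$ be the incentive that the shadow-score auction supplies at that price when every bonus worth its cost is paid in full. The function $G$ is a finite weighted sum of winning probabilities. If effort costs $\psi$, the multiplier is
\[
\lambda^\ast=\inf\{\lambda\geq0 : G(\lambda)\geq\psi\}.
\]
Winning probabilities are continuous in $\lambda$, so $G$ can jump only where a bonus switches on. If it jumps past $\psi$, the seller pays just a fraction of the bonuses that switch on there. The resulting auction supplies exactly $\psi$, and a profile-by-profile comparison shows that no effort-inducing mechanism does better. Apart from Myerson's revenue formula, which both proofs use, the only analytic tool is bounded convergence.

The simpler argument also proves more. First, existence of an optimal mechanism becomes a conclusion. Second, the theorem holds whenever effort can be induced, including the boundary case that strict feasibility excludes. Third, the optimal bonus can be taken to depend on the winner's identity alone.

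Section~\ref{sec:model} sets out the model. Section~\ref{sec:analysis} constructs the auction, states the theorem, and computes an example. Section~\ref{sec:conclusion} discusses the reach of the method. Appendix~\ref{app:proofs} proves every result, including the revenue formula.

\subsection{Related literature}

The closest work is \citet{Vaccari2026}, which contains the model, the theorem, and the only earlier proof of it that I know. I take from that paper the shadow scores, the pointwise maximization of the Lagrangian, the feasibility threshold $\bar I$ (its Lemma~2), and the cost index $\rho_i$ (its Corollary~1). It also observes that ties have probability zero, remarks that bonuses over which the seller is indifferent can fine-tune the effort constraint, and solves for the multiplier in a uniform example. My contribution is to turn these observations into a general construction, which makes its multiplier lemma (Lemma~3) and its attainment assumption unnecessary. None of its results is assumed below.

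The method is classical. Choosing a threshold and filling the remaining gap at the threshold is the standard way to construct a most powerful test in the lemma of \citet{NeymanPearson1933}; see \citet[Theorem~3.2.1]{LehmannRomano2005}. It is also how \citet{Dantzig1957} solves the fractional knapsack problem. That a Lagrangian maximizer is optimal for the constraint level it happens to meet is the sufficiency principle of \citet{Everett1963}. In mechanism design, \citet{MyersonSatterthwaite1983} find the multiplier for second-best bilateral trade by a continuity argument. The treatment of bidders is due to \citet{Myerson1981}.

Additive score adjustments also arise from distributional constraints. \citet{PaiVohra2012} show that a flat subsidy is the efficient way to make a target group win often enough. \citet{CelisMehrotraVishnoi2019} derive shifted virtual values from the dual of an infinite-dimensional program, and \citet{FallahJordanUlichney2024} obtain shifts that make group allocation constraints bind. These constraints involve the allocation alone. Here the seller chooses bonuses as well, and this choice causes the jumps in $G$.

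\section{Environment}
\label{sec:model}

The model and notation are those of \citet{Vaccari2026}. A seller offers one object, worthless to the seller, to risk-neutral bidders $i\in N=\{1,\ldots,n\}$ with quasi-linear utility. Values are private and independent. The value $v_i$ has distribution $F_i$ and density $f_i>0$ on $[\underline v_i,\overline v_i]$.

\begin{assumption}
\label{ass:regularity}
Each virtual value $\varphi_i(v_i)\coloneqq v_i-(1-F_i(v_i))/f_i(v_i)$ is strictly increasing on $[\underline v_i,\overline v_i]$.
\end{assumption}

In particular, $\varphi_i$ is bounded, since it lies between its values at the two endpoints.

Before values are drawn, an executor privately decides whether to exert effort at cost $\psi>0$. When $i$ wins, effort raises the probability of successful execution from $\sigma_i^0\geq0$ to $\sigma_i=\sigma_i^0+\D_i\leq1$, where $\D_i\geq0$. Under effort, a sale to $i$ gives the seller an execution payoff $g_i\in\mathbb R$. The seller can promise a bonus $b_i(v)\in[0,B_i]$, paid if $i$ wins at profile $v$ and execution succeeds. All these parameters are public.

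Let $x_i(v)$ be the probability that $i$ wins, and write $q_i(v)=x_i(v)b_i(v)$. A measurable pair $(x,q)$ is \emph{feasible} if, at every profile,
\[
x_i(v)\geq0,\qquad \sum_{i=1}^n x_i(v)\leq1,\qquad 0\leq q_i(v)\leq B_ix_i(v).
\]
It \emph{induces effort} if\footnote{The executor is then willing to participate, because $\sigma_i\geq\D_i$ makes its expected bonus at least $\psi$.}
\[
I(x,q)\coloneqq\E\left[\sum_{i=1}^n\D_iq_i(v)\right]\geq\psi.
\]
Put $\bar I\coloneqq\max_i\D_iB_i$. Every feasible pair has $\sum_i\D_iq_i\leq\bar I\sum_ix_i\leq\bar I$, so effort cannot be induced unless
\begin{equation}
\psi\leq\bar I.
\label{eq:feasible}
\end{equation}
This is the only feasibility condition I impose. The original theorem requires a feasible pair with $I(x,q)>\psi$, which implies \eqref{eq:feasible}.

A \emph{mechanism} is a feasible pair together with integrable bidder payments $p_i(v)$ that make it Bayesian incentive compatible and interim individually rational. Let $U_i(v_i)\geq0$ denote bidder $i$'s interim utility. An effort-inducing mechanism is \emph{optimal} if it maximizes the seller's payoff, $\E[\sum_i(p_i+g_ix_i-\sigma_iq_i)]$, among all effort-inducing mechanisms. Define the virtual payoff
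\[
\Pi(x,q)\coloneqq\E\left[\sum_{i=1}^n\Big(x_i(v)\big(\varphi_i(v_i)+g_i\big)-\sigma_iq_i(v)\Big)\right].
\]
The usual revenue formula links the two.

\begin{lemma}[\citealp{Myerson1981}]
\label{lem:revenue}
The seller's payoff from any effort-inducing mechanism equals $\Pi(x,q)-\sum_iU_i(\underline v_i)$.
\end{lemma}

\section{Incentive supply and shadow scores}
\label{sec:analysis}

\subsection{Meeting the effort constraint}

For $\lambda\geq0$, bidder $i$'s \emph{shadow score} is
\[
S_i(v_i\mid\lambda)\coloneqq\varphi_i(v_i)+g_i+\chi_i(\lambda),
\]
where
\[
\chi_i(\lambda)\coloneqq\max_{b\in[0,B_i]}(\lambda\D_i-\sigma_i)b=B_i\max\{\lambda\D_i-\sigma_i,0\}.
\]
Let $M_i(v_{-i}\mid\lambda)$ be the largest of zero and the other bidders' scores, and call $i$ \emph{eligible} if $S_i(v_i\mid\lambda)\geq M_i(v_{-i}\mid\lambda)$. Fix any priority order on $N$. The allocation $x^\lambda$ gives the object to the eligible bidder with the highest priority, and leaves it unsold if nobody is eligible. Write $P_i(\lambda)\coloneqq\E[x_i^\lambda(v)]$ for the probability that $i$ wins.

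One unit of incentive provided through the bonus $b_i$ costs the seller $\rho_i\coloneqq\sigma_i/\D_i\geq1$, with $\rho_i\coloneqq\infty$ if $\D_i=0$. At price $\lambda$, this bonus is worth its cost when $\rho_i\leq\lambda$. Define the \emph{incentive supply} and the price at which it first covers the cost of effort by
\begin{equation}
G(\lambda)\coloneqq\sum_{i:\,\rho_i\leq\lambda}\D_iB_iP_i(\lambda),
\qquad
\lambda^\ast\coloneqq\inf\{\lambda\geq0:G(\lambda)\geq\psi\}.
\label{eq:supply}
\end{equation}
The next lemma says that any excess supply at this price can be removed by scaling down the marginal bonuses.

\begin{lemma}
\label{lem:clearing}
Under Assumption~\ref{ass:regularity} and \eqref{eq:feasible}, we have $1\leq\lambda^\ast<\infty$, and there is $\theta\in[0,1]$ for which the bonuses
\begin{equation}
b_i^\ast\coloneqq
\begin{cases}
B_i&\text{if }\rho_i<\lambda^\ast,\\
\theta B_i&\text{if }\rho_i=\lambda^\ast,\\
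0&\text{if }\rho_i>\lambda^\ast
\end{cases}
\label{eq:bonus}
\end{equation}
satisfy $\sum_i\D_ib_i^\ast P_i(\lambda^\ast)=\psi$.
\end{lemma}

\subsection{The optimal auction}

Lemma~\ref{lem:clearing} specifies an allocation and a bonus for each winner. The theorem says that they are optimal. Its two parts are those of \citet[Theorem~1]{Vaccari2026}, now for an explicit mechanism and under weaker hypotheses.

\begin{theorem}
\label{thm:main}
Let Assumption~\ref{ass:regularity} hold, and let $0<\psi\leq\bar I$. Take $\lambda^\ast$ and $b^\ast$ from Lemma~\ref{lem:clearing}, and set $x^\ast\coloneqq x^{\lambda^\ast}$ and $q_i^\ast\coloneqq b_i^\ast x_i^\ast$.
\begin{enumerate}[label=(\roman*)]
\item \textbf{Optimality.} With the payments in part~(ii), $(x^\ast,q^\ast)$ is an optimal effort-inducing mechanism. At every profile $v$ and for every bidder $i$,
\begin{gather}
x_i^\ast(v)>0\implies S_i(v_i\mid\lambda^\ast)=\max\Big\{0,\max_{j\in N}S_j(v_j\mid\lambda^\ast)\Big\},
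\label{eq:xcondition}\\
q_i^\ast(v)\in\argmax_{0\leq q\leq B_ix_i^\ast(v)}(\lambda^\ast\D_i-\sigma_i)q.
\label{eq:qcondition}
\end{gather}

\item \textbf{Implementation.} Truthful reporting is a dominant strategy in the auction that allocates by $x^\ast$, charges losers nothing, and charges a winner $i$ the critical value
\[
c_i(v_{-i})\coloneqq\inf\big\{z\in[\underline v_i,\overline v_i]:S_i(z\mid\lambda^\ast)\geq M_i(v_{-i}\mid\lambda^\ast)\big\}.
\]
This auction is ex post individually rational.
\end{enumerate}
\end{theorem}

To see why the theorem holds, credit the seller with $\lambda^\ast$ for each unit of incentive supplied. At each profile, virtual payoff plus credit is at most the largest of zero and the shadow scores, and the constructed auction reaches this bound. It also supplies exactly $\psi$, so it receives the smallest credit of any effort-inducing mechanism. Its virtual payoff must therefore be the largest.

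The original proof begins with an arbitrary optimum, whereas this one builds a particular optimum. No information is lost, because the equality case of the comparison describes all the others.

\begin{corollary}
\label{cor:all}
Under the hypotheses of Theorem~\ref{thm:main}, the following hold.
\begin{enumerate}[label=(\roman*)]
\item Every optimal effort-inducing mechanism supplies incentive exactly $\psi$. Almost everywhere, its allocation equals $x^\ast$ and its bonus expenditures satisfy \eqref{eq:qcondition}.
\item If a feasible effort-inducing pair $(x,q)$ and a number $\lambda\geq0$ satisfy \eqref{eq:xcondition} and \eqref{eq:qcondition} in place of $(x^\ast,q^\ast)$ and $\lambda^\ast$, then $\lambda\geq\lambda^\ast\geq1$.
\end{enumerate}
\end{corollary}

Thus \eqref{eq:supply} selects the smallest multiplier. The case of a slack constraint and a zero multiplier, discussed after the original theorem, does not arise when $\psi>0$ and the seller chooses the bonuses.

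\subsection{An example with uniform values}

Take the primitives behind Figure~1 of \citet{Vaccari2026}, but let $\psi$ vary. Two bidders have values uniform on $[0,1]$, with $g_1=g_2=0$, $B_1=1$, $\D_1=\sigma_1=1/2$, and $B_2=\D_2=0$. Then $\rho_1=1$ and $\bar I=1/2$. For $\lambda\geq1$, bidder~1 wins, up to ties, when $v_1+(\lambda-1)/4\geq\max\{1/2,v_2\}$. Hence
\[
G(\lambda)=
\begin{cases}
0&\text{if }\lambda<1,\\
(2\lambda+1)/16&\text{if }1\leq\lambda\leq3,\\
1/2-(5-\lambda)^2/64&\text{if }3\leq\lambda\leq5,\\
1/2&\text{if }\lambda\geq5.
\end{cases}
\]

For $\psi\leq3/16$, the requirement falls within the jump at $\lambda^\ast=1$. The seller keeps Myerson's auction and sets $b_1^\ast=16\psi/3$. For larger $\psi$, the bonus is at its cap and further incentives must come from favoring bidder~1. At $\psi=23/80$ the formula returns $\lambda^\ast=9/5$, the value reported for that figure. At $\psi=1/2$, where strict feasibility fails, it returns $\lambda^\ast=5$, and bidder~1 wins with probability one.

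\section{Concluding remarks}
\label{sec:conclusion}

With regular independent values and public execution parameters, the optimal effort-inducing auction can be found by raising one price until the incentive supply covers the cost of effort. Two features make this enough. There is a single effort constraint, so the search is one-dimensional. Scores tie with probability zero, so only the bonuses need adjusting at the final price.

Several extensions in Section~5 of \citet{Vaccari2026} impose monotonicity of the allocation as a separate constraint, and their optimal allocations need not maximize scores profile by profile. The value-function argument is suited to those problems. I make no claim about them here.

\appendix

\section{Proofs}
\label{app:proofs}

\noindent{\bf Proof of Lemma~\ref{lem:revenue}.}
This is Myerson's argument, included for completeness. Let $X_i(z)\coloneqq\E[x_i(z,v_{-i})]$. For $z<z'$, the two incentive constraints between these types give
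\[
(z'-z)X_i(z)\leq U_i(z')-U_i(z)\leq(z'-z)X_i(z').
\]
So $X_i$ is nondecreasing, and summing over finer and finer partitions gives $U_i(z)=U_i(\underline v_i)+\int_{\underline v_i}^zX_i(t)\,dt$. By Fubini's theorem,
\[
\E[v_ix_i-p_i]=\E[U_i(v_i)]
=U_i(\underline v_i)+\int_{\underline v_i}^{\overline v_i}X_i(t)\big(1-F_i(t)\big)\,dt
=U_i(\underline v_i)+\E[(v_i-\varphi_i)x_i].
\]
Hence $\E[p_i]=\E[\varphi_ix_i]-U_i(\underline v_i)$. Substitute this into the seller's payoff. \qed

\bigskip

\noindent{\bf Proof of Lemma~\ref{lem:clearing}.}
Fix $\lambda$. The scores are independent, and they are atomless because each $\varphi_i$ is strictly increasing. So the numbers $0,S_1,\ldots,S_n$ are almost surely distinct. Where they are distinct, a small enough change in $\lambda$ preserves their order, and hence the allocation. By bounded convergence, each $P_i$ is continuous. It follows from \eqref{eq:supply} that $G$ is right-continuous, with left limits $G(\lambda-)=\sum_{i:\,\rho_i<\lambda}\D_iB_iP_i(\lambda)$.

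For $\lambda<1$ we have $G(\lambda)=0<\psi$, since every $\rho_i\geq1$. At the other end, $S_i(v_i\mid\lambda)-\lambda\D_iB_i$ is bounded uniformly in $v_i$ and $\lambda$, and $\bar I>0$. So for large $\lambda$ the object is always sold to a bidder with $\D_iB_i=\bar I$ and $\rho_i\leq\lambda$, and $G(\lambda)=\bar I\geq\psi$.\footnote{If a density is allowed to vanish at $\underline v_i$, so that $\varphi_i$ is unbounded below, the same reasoning applies at each interior profile and gives $G(\lambda)\to\bar I$. This suffices under the original hypothesis of strict feasibility.}

Therefore $1\leq\lambda^\ast<\infty$, and the definition of $\lambda^\ast$ gives $G(\lambda^\ast-)\leq\psi\leq G(\lambda^\ast)$. As $\theta$ runs from $0$ to $1$, the sum $\sum_i\D_ib_i^\ast P_i(\lambda^\ast)$ moves linearly from $G(\lambda^\ast-)$ to $G(\lambda^\ast)$. It thus equals $\psi$ for some $\theta$. \qed

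\bigskip

\noindent{\bf Proof of Theorem~\ref{thm:main}.}
All scores are evaluated at $\lambda^\ast$. For part~(ii), fix the reports $v_{-i}$. If no report makes $i$ eligible, every report gives it utility zero. Otherwise, since $S_i$ is strictly increasing, $i$ loses with any report below $c_i(v_{-i})$ and wins with any report above it. The price of winning is $c_i(v_{-i})$ whatever $i$ reports. Truth-telling therefore earns $\max\{v_i-c_i(v_{-i}),0\}$, and no report earns more. This proves part~(ii), and shows that $U_i(\underline v_i)=0$ in this auction.

For part~(i), condition \eqref{eq:xcondition} says that the winner is eligible, which holds by construction. Condition \eqref{eq:qcondition} follows from \eqref{eq:bonus}, because $\lambda^\ast\D_i-\sigma_i$ has the sign of $\lambda^\ast-\rho_i$ if $\D_i>0$ and is nonpositive if $\D_i=0$. Lemma~\ref{lem:clearing} gives $I(x^\ast,q^\ast)=\psi$, so the auction induces effort. Any feasible pair $(x,q)$ with $I(x,q)\geq\psi$ satisfies
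\begin{equation}
\begin{aligned}
\Pi(x,q)+\lambda^\ast\psi
&\leq\E\left[\sum_{i=1}^n\Big(x_i(\varphi_i+g_i)+(\lambda^\ast\D_i-\sigma_i)q_i\Big)\right]
&&\text{since }I(x,q)\geq\psi,\\
&\leq\E\left[\sum_{i=1}^nx_iS_i\right]
&&\text{since }0\leq q_i\leq B_ix_i,\\
&\leq\E\big[\max\{0,S_1,\ldots,S_n\}\big]
&&\text{since }x_i\geq0,\ \textstyle\sum_ix_i\leq1.
\end{aligned}
\label{eq:chain}
\end{equation}
For $(x^\ast,q^\ast)$ all three steps are equalities: the first by $I(x^\ast,q^\ast)=\psi$, the second by \eqref{eq:qcondition}, and the third by the definition of $x^\ast$. Hence $\Pi(x,q)\leq\Pi(x^\ast,q^\ast)$. By Lemma~\ref{lem:revenue}, a mechanism built on $(x,q)$ earns at most $\Pi(x,q)$, while the auction in part~(ii) earns exactly $\Pi(x^\ast,q^\ast)$. That auction is therefore optimal. \qed

\bigskip

\noindent{\bf Proof of Corollary~\ref{cor:all}.}
For part~(i), an optimal mechanism has $\Pi(x,q)\geq\Pi(x^\ast,q^\ast)$ by Lemma~\ref{lem:revenue}, so every step of \eqref{eq:chain} is an equality. The first gives $I(x,q)=\psi$, because $\lambda^\ast>0$. The other two steps hold profile by profile, so they are equalities almost everywhere. The third then gives $x=x^\ast$ almost everywhere, because $0,S_1,\ldots,S_n$ are almost surely distinct, and the second gives \eqref{eq:qcondition}.

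For part~(ii), condition \eqref{eq:xcondition} and the almost sure absence of ties give $x_i\leq x_i^\lambda$ almost everywhere. Condition \eqref{eq:qcondition} gives $\D_iq_i=0$ whenever $\rho_i>\lambda$. Hence $\psi\leq I(x,q)\leq G(\lambda)$, and so $\lambda\geq\lambda^\ast$. \qed

\end{document}
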